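\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\bT}{\overline{\mathcal T}}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\env}{\operatorname{env}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{Minimax Rates for Learning Regularized Competitive Equilibria of Heterogeneous Agent Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
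We consider an economy in which a continuum of households with concave utility save in $d_b$ assets against $d_w$-dimensional income shocks, and firms set prices from aggregate behavior. The task is to estimate the regularized competitive equilibrium from $M$ observed household transitions. Write $d=2d_b+d_w$. When the data cover the income process and one optimal saving rule, we prove that the minimax error has exact order $M^{-2/\max\{d,\,d_w+4\}}$. When the utility is known, the exact order is $M^{-2/(d_w+4)}$ for any number of assets. The earlier analysis of Xu et al.\ (2023) gives the slower rate $\widetilde O(M^{-2/(d+4)})$ once a missing square root is restored, and our lower bound shows that its printed exponent $4/(d+4)$ is unattainable under any sampling distribution.
\end{abstract}

\section{Introduction}

Heterogeneous agent models explain wages and interest rates through the saving decisions of many households that face uninsured income risk \citep{aiyagari}. The law of that risk has to be learned from household data, and sometimes the utility has to be learned too. It is therefore natural to ask how accurately a sample of given size determines equilibrium prices.

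\citet{xu} posed this question as a mean-field game with a concave shape constraint. Their algorithm, \texttt{ConcaveHAM}, alternates price updates with fitted Q-iteration, and fits each Q-function by convex regression in all $d$ state-action variables. With $M$ samples per round, their Theorem~4.8 states an error of order $M^{-4/(d+4)}\log M$. However, their Lemma~B.10 gives this order for the \emph{squared} regression error, and Lemma~B.11 then uses it for the error itself. The rate supported by that argument is $\widetilde O(M^{-2/(d+4)})$.

This paper determines the optimal rate. Regression in $d$ noisy variables ignores two features of the model: utilities are recorded without noise, and the randomness in a transition depends on income alone. Using these features raises two difficulties. 1) The Bellman equation maximizes over savings, so an estimate that is accurate for each fixed saving level need not be accurate along the optimal saving rule. 2) The equilibrium is only a finite-dimensional functional of the model, so lower bounds for function estimation do not apply to it directly.

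\medskip\noindent\textbf{Our contributions.}
\begin{itemize}
\item We give an algorithm, \texttt{EnvelopeHAM}, with error $O(M^{-2/(d_w+4)}+M^{-2/d})$. The exponent exceeds $2/(d+4)$ in every dimension, and there is no logarithmic factor. Besides the income process, only one policy has to be covered by the data.
\item For known utility the error is $O(M^{-2/(d_w+4)})$, with no coverage of assets or actions. If $d>2d_w+4$, this is faster than even the rate printed in \citet{xu}.
\item We prove matching lower bounds for both results. They hold for a scalar price and every sampling distribution.
\item For unknown utility and purely exploratory data, such as uniform samples, the error is $\widetilde O(M^{-2/(4d_b+d_w)})$. For one asset this is optimal up to a logarithmic factor.
\end{itemize}
Table~\ref{tab} compares the exponents. Our hypotheses are not word for word those of \citet{xu}, whose coverage condition cannot hold with continuous actions. Appendix~\ref{app:assump} accounts for each difference.

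\begin{table}[t]
\centering
\caption{Exponent $\alpha$ in the error $M^{-\alpha}$. The numerical columns take $d_b=d_w=k$.}\label{tab}
\begin{tabular}{llccc}
\toprule
& $\alpha$ & $k=1$ & $k=2$ & $k=5$\\
\midrule
\citet{xu}, square root restored & $2/(d+4)$ & $2/7$ & $1/5$ & $2/19$\\
This paper, unknown utility (optimal) & $2/\max\{d,d_w+4\}$ & $2/5$ & $1/3$ & $2/15$\\
This paper, known utility (optimal) & $2/(d_w+4)$ & $2/5$ & $1/3$ & $2/9$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Notation.}
For vectors, $\|\cdot\|$ is the maximum norm and $|\cdot|$ is the Euclidean norm. For measures, $\mu\le D\mu'$ means domination on all Borel sets, $\|f\|_{1,\mu}=\int|f|\dd\mu$, and $\Leb$ is Lebesgue measure. For a random variable, $\|Y\|_{L^p}=(\E|Y|^p)^{1/p}$. Constants $c,C>0$ may change from line to line. They never depend on sample sizes, iteration counts or confidence levels.

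\section{Preliminary}

We recall the model of \citet{xu}, allowing assets and income to have different dimensions $d_b,d_w\ge1$.

\subsection{Heterogeneous agent model}

\paragraph{Households.}
A household has state $s=(b,w)\in\cS=\cB\times\cW$. The sets of holdings $\cB\subseteq[0,1]^{d_b}$ and incomes $\cW\subseteq[0,1]^{d_w}$ are compact and convex. The household chooses savings $a$ from a budget set $\Gamma(s)\subseteq\cB$ of positive volume. The feasible set $\cG=\{(s,a):a\in\Gamma(s)\}$ is a compact convex subset of $[0,1]^d$, where $d=2d_b+d_w\ge3$. Under the market condition $z\in\cZ\subseteq\mathbb R^{d_z}$, the household receives utility $r_z(s,a)\in[0,1]$ and moves to $(a,w')$ with $w'\sim P_z(\cdot\mid w)$.

\paragraph{Firms.}
A policy $\pi$ assigns a density on $\Gamma(s)$ to each state. Aggregation $\Psi$ followed by production $\Phi$ gives the next market condition $F(z,\pi)=\Phi(\Psi(z,\pi))\in\cZ$. The map $F$ is known.

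\subsection{Mean-field game on households}

Let $\gamma\in(0,1)$ and $B=1/(1-\gamma)$. Write $P_zV(a,w)=\int V(a,w')P_z(\mathrm dw'\mid w)$. The optimal value functions take values in $[0,B]$ and solve
\[
Q_z^\star(b,w,a)=r_z(b,w,a)+\gamma P_zV_z^\star(a,w),\qquad V_z^\star(s)=\max_{a\in\Gamma(s)}Q_z^\star(s,a).
\]
We fix a Borel maximizer $a_z^\star(s)$. For any $z$, the learner may request a fresh dataset of i.i.d.\ records $(x_i,r_z(x_i),w_i')$, where $x_i=(b_i,w_i,a_i)\sim\widetilde\mu_z$ and $w_i'\sim P_z(\cdot\mid w_i)$. The sampling law $\widetilde\mu_z$ on $\cG$ is unknown. Its income marginal is denoted by $\nu_z$.

\subsection{Quantal response mean-field equilibrium}

For a strongly convex regularizer $\mathcal H$, the regularized policy $\pi_Q(\cdot\mid s)$ is the density $u$ on $\Gamma(s)$ that maximizes $\int u(a)Q(s,a)\dd a-\mathcal H(u)$. As in \citet{xu}, we take the map $Q\mapsto\pi_Q$ as given. The entropy regularizer $\mathcal H(u)=\zeta\int u\log u$ gives $\pi_Q\propto e^{Q/\zeta}$. A \emph{quantal response mean-field equilibrium} (QR-MFE) is a pair $(z^\star,\pi^\star)$ with $\pi^\star=\pi_{Q^\star_{z^\star}}$ and $z^\star=F(z^\star,\pi^\star)$.

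\section{A Reinforcement Learning Algorithm}

Algorithm~\ref{alg:outer} keeps the price iteration of \citet{xu}. The new part is Algorithm~\ref{alg:inner}, which first interpolates the utility from below and then runs value iteration with regressions in the income variable. From the Lipschitz constants $L_r,L,L_P$ of Section~\ref{sec:results}, set
\[
\Lambda=\max\{1,\,L_r,\,2L+BL_P\},\qquad \bar B=\Lambda B,\qquad \bar L=\Lambda+\bar BL_P.
\]
Let $\cV$ be the class of concave functions $\cS\to[-\bar B,\bar B]$ that are $\bar L$-Lipschitz in each of $b$ and $w$. It is compact in the supremum norm.

\paragraph{Utility estimation.}
For a function $g$ on a set $X$, define its envelope
\[
\env_X^\Lambda g(x)=\sup\Big\{\sum_j\lambda_jg(x_j)-\Lambda\Big\|x-\sum_j\lambda_jx_j\Big\|\Big\},
\]
where the supremum runs over finite convex combinations of points $x_j\in X$. The envelope is concave and $\Lambda$-Lipschitz on the whole space, and it increases with $X$. We estimate $r_z$ by the envelope of its observed values. The slope $\Lambda$ is large enough to penalize infeasible savings, so value iteration can maximize over all of $\cB$.

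\begin{algorithm}[t]
\caption{\texttt{EnvelopeHAM}}\label{alg:outer}
\begin{algorithmic}[1]
\Require $z^0\in\cZ$ and sample sizes $M_1,\dots,M_T\ge3B$
\For{$t=1,\dots,T$}
\State $\widehat Q^t\gets$ Algorithm~\ref{alg:inner} on $M_t$ fresh records under $z^{t-1}$
\State $z^t\gets F(z^{t-1},\pi_{\widehat Q^t})$
\EndFor
\State Return $z^T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Q-function estimation under a fixed $z$}\label{alg:inner}
\begin{algorithmic}[1]
\Require $M\ge3B$ records
\State Let $\tau$ be the largest integer with $\gamma^{\tau-1}M\ge3B$
\State Form disjoint batches of sizes $n_0=n_{\tau+1}=\lfloor M/3\rfloor$ and $n_\ell=\lfloor\gamma^{\tau-\ell}M/(3B)\rfloor$, $1\le\ell\le\tau$
\State $\widehat r\gets\env_X^\Lambda r_z$, where $X$ is the set of points $x_i$ in batch $0$, or $X=\cG$ if $r_z$ is known
\State $V_0\gets0$
\For{$\ell=1,\dots,\tau$}
\State $V_\ell\gets\texttt{Fit}(y)$ on batch $\ell$, with $y(b,w,a,w')=\widehat r(b,w,a)+\gamma V_{\ell-1}(a,w')$
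\EndFor
\State $\widehat U\gets\texttt{Fit}(y)$ on batch $\tau+1$, with $y(b,w,a,w')=V_\tau(b,w')$
\State Return $\widehat Q(b,w,a)=\widehat r(b,w,a)+\gamma\widehat U(a,w)$, truncated to $[0,B]$
\end{algorithmic}
\end{algorithm}

\subsection{Convex regression through saving rules}\label{sec:fit}

Given a function $y$ and $n$ pairs $(w_i,w_i')$, the routine \texttt{Fit} estimates
\begin{equation}\label{eq:target}
v(b,w)=\max_{a\in\cB}q(b,w,a),\qquad q(b,w,a)=\int y(b,w,a,w')P_z(\mathrm dw'\mid w).
\end{equation}
It does so without estimating $q$. By concavity, interpolating the optimal savings at a few well-chosen income levels gives a nearly optimal rule. The number of levels is controlled by the following form of the polytope approximation theorem of \citet{dudley} and \citet{bi}, proved in Appendix~\ref{app:support}.

\begin{lemma}\label{lem:sparse}
Let $g$ be continuous on a nonempty compact set $X\subseteq[0,1]^k$, and let $\Lambda>0$ and $\epsilon\in(0,1]$. Some $X_0\subseteq X$ with at most $(9k/\epsilon)^{k/2}$ points satisfies $\env_{X_0}^\Lambda g\ge g-\Lambda\epsilon$ on $X$.
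\end{lemma}

\paragraph{Saving rules.}
Put $\epsilon=n^{-2/(d_w+4)}$ and $K=\lfloor(9d_w/\epsilon)^{d_w/2}\rfloor$. Let $\cN$ be a smallest $\epsilon$-net, in the supremum norm, inside the class of concave $\bar L$-Lipschitz functions $\cW\to[-\bar B,\bar B]$. For each $g\in\cN$, Lemma~\ref{lem:sparse} gives points $w_{g,1},\dots,w_{g,K}\in\cW$ and probability vectors $\lambda_g(w)$ with
\begin{equation}\label{eq:weights}
\sum_j\lambda_{g,j}(w)g(w_{g,j})-\bar L\Big\|w-\sum_j\lambda_{g,j}(w)w_{g,j}\Big\|\ge g(w)-\bar L\epsilon\qquad(w\in\cW).
\end{equation}
We let $\lambda_g(w)$ be the maximizer of the left side with least Euclidean norm, which is Borel in $w$. The class of saving rules is
\[
\mathcal R=\Big\{w\mapsto\sum_j\lambda_{g,j}(w)a_j:\ g\in\cN,\ a_1,\dots,a_K\in\cB\Big\}.
\]

\paragraph{Minimum distance fit.}
Following \citet{yatracos}, let $\mathcal E$ consist of the sets $\{g\ge g'\}$ for $g,g'\in\cN$ and their complements. The routine \texttt{Fit} returns a minimizer over $f\in\cV$ of
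\[
\mathcal L(f)=\sup_{b\in\cB}\ \max_{E\in\mathcal E}\ \bigg|\max_{\alpha\in\mathcal R}\frac1n\sum_{i=1}^n\mathbf 1_E(w_i)\big[y(b,w_i,\alpha(w_i),w_i')-f(b,w_i)\big]\bigg|.
\]
A measurable minimizer exists because $\mathcal L$ is continuous on the compact set $\cV$.

\section{Theoretical Results}\label{sec:results}

We state the assumptions first, then the uniqueness of the equilibrium, the upper bound and the lower bound.

\begin{assumption}\label{as:r}
The set $\cZ$ is compact with $\ell_1$-diameter at most $Z$. Each $r_z$ is concave, each $V_z^\star$ is $L$-Lipschitz, and $|r_z(x)-r_{z'}(x')|\le L_r(\|x-x'\|+\|z-z'\|_1)$.
\end{assumption}

\begin{assumption}\label{as:P}
Each kernel is stochastically concave, meaning that $P_zV$ is concave for every continuous concave $V$ on $\cS$. Moreover, $\|P_z(\cdot\mid w)-P_{z'}(\cdot\mid\tilde w)\|_1\le L_P(\|w-\tilde w\|+\|z-z'\|_1)$.
\end{assumption}

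Fix a population distribution $\bar\nu$ on $\cS$ and put $\bar\mu(\mathrm ds,\mathrm da)=\bar\nu(\mathrm ds)\mathbf 1_{\Gamma(s)}(a)\dd a$. This measure has mass at most one.

\begin{assumption}\label{as:F}
For all $z,z'\in\cZ$ and continuous $Q,Q':\cG\to[0,B]$,
\[
\|F(z,\pi_Q)-F(z',\pi_{Q'})\|_1\le L_F\|z-z'\|_1+L_Q\|Q-Q'\|_{1,\bar\mu}.
\]
\end{assumption}

With entropy regularization, this holds when $F$ is Lipschitz in total variation and the volumes of the budget sets are bounded below (Lemma~\ref{lem:entropy}).

\begin{assumption}\label{as:cov}
For all $z$ and $w$, both $P_z(\cdot\mid w)$ and the income marginal of $\bar\nu$ are at most $D\nu_z$.
\end{assumption}

Let $\mu_{z,j}$ be the state-action measure after $j$ steps, starting from $\mu_{z,0}=\bar\mu$ and following $a_z^\star$ afterwards. Put $\mu_z^\star=(1-\gamma)\sum_{j\ge0}\gamma^j\mu_{z,j}$. We consider three sources of information about the utility.
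\begin{enumerate}
\item[(a)] \emph{Known utility.} The functions $r_z$ are given.
\item[(b)] \emph{Single-policy coverage.} For all $z$, $\mu_z^\star\le D\widetilde\mu_z$.
\item[(c)] \emph{Exploratory data.} Here $\cW=[0,1]^{d_w}$, and for all $z$ and $w$ we have $\Leb|_\cG\le D\widetilde\mu_z$, $\bar\mu\le D\widetilde\mu_z$ and $P_z(\cdot\mid w)\le D\,\Leb$.
\end{enumerate}
Case (b) requires a positive fraction of the sampled households to save optimally. Case (c) does not.

Let $\kappa$ be the $\ell_1$-Lipschitz constant of the exact update $z\mapsto F(z,\pi_{Q_z^\star})$.

\begin{theorem}[Unique QR-MFE]\label{thm:unique}
Under Assumptions~\ref{as:r}--\ref{as:F}, $\kappa\le L_F+L_QB(L_r+\gamma BL_P)$. If $\kappa<1$, there is exactly one QR-MFE.
\end{theorem}

This is the contraction argument of \citet[Theorem~4.6]{xu}, run in the supremum norm. Doing so removes $D$ from the condition, together with the requirement $\gamma D<1$ implicit in their constant $J$.

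For the main result, define
\[
\varepsilon_p(M)=M^{-2/(d_w+4)}+\sqrt{\frac pM}+
\begin{cases}
0&\text{in case (a)},\\
(p/M)^{2/d}&\text{in case (b)},\\
(p\log M/M)^{2/(4d_b+d_w)}&\text{in case (c)}.
\end{cases}
\]

\begin{theorem}[Convergence of \texttt{EnvelopeHAM}]\label{thm:upper}
Suppose that Assumptions~\ref{as:r}--\ref{as:cov} and one of (a), (b), (c) hold, and that $\kappa<1$. Let $\delta\in(0,1)$ and $p=\lceil\log(1/\delta)\rceil$. If every $M_t$ equals $M\ge3B$, then with probability at least $1-\delta$,
\[
\|z^T-z^\star\|_1\le\frac{CL_QD}{1-\kappa}\,\varepsilon_p(M)+\kappa^TZ.
\]
Here $C$ depends only on $d_b,d_w,\gamma,L_r,L,L_P$, and in case (c) also on $\cG$ and $D$.

Moreover, given $\rho\in(\kappa,1)$ and a total budget $N\ge\lceil3B\rceil/(1-\rho)$, one can choose $T$ and $M_t$ with $\sum_tM_t\le N$ so that $\|z^T-z^\star\|_1\le C'\varepsilon_p(N)$ with probability at least $1-\delta$. The constant $C'$ depends in addition on $\rho,L_Q,D,Z$.
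\end{theorem}

The rates in cases (a) and (b) cannot be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $d_b,d_w\ge1$, $\gamma\in(0,1)$, $\zeta>0$ and $L_F\in(0,1/2]$. Let $\cG=[0,1]^d$ and $\cZ=[0,1]$, let $\bar\nu$ be uniform, and use entropy regularization. There are two families of economies: an \emph{income family} with a common utility, for which we set $d_*=d_w+4$, and a \emph{utility family} with a common kernel, for which we set $d_*=d$. Each family has a single known map $F$ and the following properties.
\begin{enumerate}
\item Its members satisfy Assumptions~\ref{as:r}--\ref{as:F} with common constants and $\kappa=0$.
\item One sampling law satisfies Assumption~\ref{as:cov}, (b) and (c) with $D=9/2$ for all members.
\item There is $c>0$ such that, for every sampling law $\widetilde\mu_z\equiv\widetilde\mu$, every $N\ge1$, and every estimator $\widehat z$ that uses $N$ records at adaptively chosen market conditions, some member has
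\[
\mathbb P\big(|\widehat z-z^\star|\ge cN^{-2/d_*}\big)\ge1/4.
\]
\end{enumerate}
\end{theorem}

Consider the class of economies in Theorem~\ref{thm:upper}, with fixed constants large enough to include these families. At any fixed $\delta<1/4$, its minimax error is
\[
\Theta\big(N^{-2/(d_w+4)}\big)\quad\text{in case (a)},\qquad
\Theta\big(N^{-2/\max\{d,\,d_w+4\}}\big)\quad\text{in case (b)}.
\]
Since $\max\{d,d_w+4\}\le d+2$, the second rate is also faster than the rate $M^{-2/(d+2)}\log M$ printed in Theorem~4.7 of \citet{xu}. Since $2\max\{d,d_w+4\}>d+4$, the exponent $4/(d+4)$ printed in their Theorem~4.8 is unattainable. A stronger coverage condition cannot restore it, because the lower bound holds for every $\widetilde\mu$.

In case (c) the upper and lower exponents agree when $d_b=1$. For $d_b\ge2$ we do not know the optimal exponent.

\section{Related Work}

The closest work is \citet{xu}, from which we take the model, the equilibrium concept and the outer iteration. Contraction arguments for learning regularized mean-field games also appear in \citet{anahtarci} and \citet{akbas}, and \citet{huang} treat general model classes. We know of no earlier minimax rate for the concave model considered here.

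Assumption~\ref{as:cov} is the one-step concentrability condition of \citet{munos}, imposed on income only. That pessimism reduces coverage to a single policy is due to \citet{jin} and \citet{rashidinejad}, among others. In our setting the envelope is pessimistic by concavity. \citet{haussmann} show that all-policy concentrability fails for continuous actions, and obtain minimax rates whose exponents depend on the action dimension. \citet{pla} prove minimax bounds for exogenous contextual MDPs with finitely many controlled states.

The exponent $2/(k+4)$ is familiar from convex regression in $k$ variables \citep{balazs,kur}. The envelope formula is classical; see \citet{kratsios} for a recent use. Our leave-one-out analysis of it follows the idea of \citet{efron}. Interpolation of optimizers is used in parametric convex programming \citep{bemporad}, and \citet{zhang} learn piecewise affine decision rules from covariates. The lower bound combines the two-prior method for nonsmooth functionals \citep{lepski} with limited independence, a device from property testing \citep{ggr,bhr}.

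\section{Conclusion}

The statistical cost of finding the equilibrium has two parts: noisy estimation in the $d_w$ income variables and noiseless interpolation in all $d$ variables. We have shown that each is necessary and that their sum is attainable. The guarantees concern samples only. Our regression step uses a net of exponential size, and we have not optimized the dependence of the constants on dimension. The lower bound uses a worst-case Lipschitz market map, so particular smooth maps may allow faster rates.

\appendix

\section{Clarification of Assumptions}\label{app:assump}

Concavity and the Lipschitz conditions on $r_z$ and $P_z$ are as in \citet{xu}. There are three differences.

\paragraph{Coverage.}
Their Assumption~4.5 bounds the state-action law of \emph{every} policy by $D\widetilde\mu$. No finite $D$ does this. Fix the state law at some step and cut each $\Gamma(s)$ into $k$ slabs of equal volume. The policies uniform on these slabs give $k$ mutually singular laws, each at most $D\widetilde\mu$, so $D\ge k$ for all $k$. We retain two satisfiable parts of the condition. Assumption~\ref{as:cov} concerns the income marginal, initially and after one step from an arbitrary state. Case (b) concerns one policy.

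\paragraph{Market response.}
Their Assumption~4.4 makes $F$ Lipschitz for the $\bar\nu$-average of the supremum distance between policy densities. The proof of their Lemma~B.2 uses $\|\pi_Q-\pi_{Q'}\|_\infty\le\zeta^{-1}\|Q-Q'\|_1$ at each state. Together these give our Assumption~\ref{as:F} with $L_Q=L_F/\zeta$. Strong convexity in $L^1$ actually yields that inequality with the two norms exchanged. We therefore assume the consequence directly and verify it in Lemma~\ref{lem:entropy}. The upper bound is not claimed for maps that are Lipschitz only in the supremum distance. The economies in our lower bound satisfy both conditions.

\paragraph{Lipschitz values.}
Their Lemma~B.5 asserts that the Bellman operator preserves Lipschitz continuity. This needs some regularity of $\Gamma$, so we list Lipschitz continuity of $V_z^\star$ as a hypothesis. It holds if $\Gamma$ is Lipschitz in Hausdorff distance, with constants $R$ in $b$ and $R'$ in $w$, and $\gamma R<1$. Indeed, value iteration then preserves the constant $L_b=L_r(1+R)/(1-\gamma R)$ in $b$, and gives the constant $L_r(1+R')+L_bR'+BL_P$ in $w$.

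\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:unique}}

Subtracting the two Bellman equations gives
\[
\|Q_z^\star-Q_{z'}^\star\|_\infty\le(L_r+\gamma BL_P)\|z-z'\|_1+\gamma\|Q_z^\star-Q_{z'}^\star\|_\infty.
\]
Rearrange and apply Assumption~\ref{as:F}, using $\bar\mu(\cG)\le1$. The second claim is Banach's fixed point theorem. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The theorem follows from one estimate, which is proved in Sections~\ref{app:Q}--\ref{app:utility}.

\begin{lemma}\label{lem:Q}
For every $z$ and integer $p\ge1$, Algorithm~\ref{alg:inner} satisfies $\big\|\|\widehat Q-Q_z^\star\|_{1,\bar\mu}\big\|_{L^p}\le CD\varepsilon_p(M)$.
\end{lemma}

Let $Y_t=\|\widehat Q^t-Q^\star_{z^{t-1}}\|_{1,\bar\mu}$. Assumption~\ref{as:F} gives $\|z^t-z^\star\|_1\le\kappa\|z^{t-1}-z^\star\|_1+L_QY_t$. Lemma~\ref{lem:Q}, applied conditionally on the past, gives $\|Y_t\|_{L^p}\le CD\varepsilon_p(M_t)$. Apply Minkowski's inequality to $Y=\sum_t\kappa^{T-t}Y_t$, and then use $\mathbb P(Y>e\|Y\|_{L^p})\le e^{-p}$. With probability at least $1-\delta$,
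\[
\|z^T-z^\star\|_1\le\kappa^TZ+CL_QD\sum_{t=1}^T\kappa^{T-t}\varepsilon_p(M_t).
\]
This proves the first claim.

For the second, take $M_t=\lfloor(1-\rho)\rho^{T-t}N\rfloor$, with $T$ as large as $M_1\ge\lceil3B\rceil$ allows. Then $\sum_tM_t\le N$ and $\kappa^T\le\rho^T<\lceil3B\rceil/((1-\rho)N)$. Every exponent in $\varepsilon_p$ is at most $2/3$, so $\varepsilon_p(M_t)\le(N/M_t)^{2/3}\varepsilon_p(N)$. The sum above is therefore at most $(2/(1-\rho))^{2/3}\varepsilon_p(N)\sum_{j\ge0}\rho^{j/3}$. \qed

\subsection{Proof of Lemma~\ref{lem:Q}}\label{app:Q}

Fix $z$ and drop it from the notation. Define
\[
\bT V(b,w)=\max_{a\in\cB}\{\widehat r(b,w,a)+\gamma PV(a,w)\},\qquad
\|f\|_\nu=\sup_{b\in\cB}\int|f(b,w)|\,\nu(\mathrm dw).
\]

\begin{lemma}\label{lem:closure}
Both $P$ and $\bT$ map $\cV$ into $\cV$. Moreover, $\widehat r\le r$ on $\cG$, $\bT V^\star\le V^\star$, and $V^\star\in\cV$.
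\end{lemma}

\begin{proof}
For $V\in\cV$, the function $PV$ is concave, bounded by $\bar B$, $\bar L$-Lipschitz in $a$ and $\bar BL_P$-Lipschitz in $w$. Hence $PV\in\cV$. On the unit cube $|\widehat r|\le\Lambda$. Maximizing over the fixed convex set $\cB$ preserves concavity and Lipschitz bounds, and $\Lambda+\gamma\bar B=\bar B$. Hence $\bT V\in\cV$.

Concavity of $r$ gives $\widehat r(x)\le\max_{\tilde x\in\cG}\{r(\tilde x)-\Lambda\|x-\tilde x\|\}$, and the right side equals $r(x)$ on $\cG$. The function $PV^\star$ is $(L+BL_P)$-Lipschitz. For $x=(b,w,a)\in\cS\times\cB$ and a maximizer $\tilde x=(\tilde s,\tilde a)$, we therefore have
\[
\widehat r(x)+\gamma PV^\star(a,w)\le Q^\star(\tilde x)-(\Lambda-L-BL_P)\|x-\tilde x\|\le V^\star(\tilde s)-L\|x-\tilde x\|\le V^\star(b,w).
\]
Thus $\bT V^\star\le V^\star$. For the choice $X=\cG$ we have $\widehat r=r$ on $\cG$, so equality holds. Then $V^\star$ is the fixed point of a contraction that preserves the closed set $\cV$, and so $V^\star\in\cV$.
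\end{proof}

Let $\bar V\in\cV$ be the fixed point of $\bT$, and put $\bar Q=\widehat r+\gamma P\bar V$. By monotonicity, $\bar V\le V^\star$ and $\bar Q\le Q^\star$ on $\cG$. The next two lemmas bound the two sources of error.

\begin{lemma}\label{lem:fit}
Conditionally on the earlier batches, each call to \texttt{Fit} on $n$ records returns an estimate $\widehat v$ of the target \eqref{eq:target} with $\big\|\|\widehat v-v\|_\nu\big\|_{L^p}\le C(n^{-2/(d_w+4)}+\sqrt{p/n})$.
\end{lemma}

\begin{lemma}\label{lem:utility}
In case (a), $\bar Q=Q^\star$ on $\cG$. In cases (b) and (c), $\big\|\|Q^\star-\bar Q\|_{1,\bar\mu}\big\|_{L^p}$ is at most $CD$ times the last term of $\varepsilon_p(M)$.
\end{lemma}

Put $e_\ell=\|V_\ell-\bT V_{\ell-1}\|_\nu$ for $\ell\le\tau$, and $e_{\tau+1}=\|\widehat U-PV_\tau\|_\nu$. Assumption~\ref{as:cov} implies $\|Pf\|_\infty\le D\|f\|_\nu$, so
\[
\|PV_\ell-P\bar V\|_\infty\le De_\ell+\|\bT V_{\ell-1}-\bT\bar V\|_\infty\le De_\ell+\gamma\|PV_{\ell-1}-P\bar V\|_\infty.
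\]
By Fubini's theorem it also implies $\int|f(a,w)|\dd\bar\mu\le D\|f\|_\nu$. Truncation to $[0,B]$ can only reduce the error. Consequently,
\[
\|\widehat Q-Q^\star\|_{1,\bar\mu}\le\|Q^\star-\bar Q\|_{1,\bar\mu}+De_{\tau+1}+D\sum_{\ell=1}^\tau\gamma^{\tau-\ell}e_\ell+\gamma^\tau\bar B.
\]
We have $\gamma^\tau<3B/M$, $n_{\tau+1}\ge M/6$ and $n_\ell\ge\gamma^{\tau-\ell}M/(6B)$. Both exponents in Lemma~\ref{lem:fit} are at most $1/2$, so for $\ell\le\tau$,
\[
\|e_\ell\|_{L^p}\le C\gamma^{-(\tau-\ell)/2}\big(M^{-2/(d_w+4)}+\sqrt{p/M}\big).
\]
Summing the geometric series and applying Lemma~\ref{lem:utility} proves Lemma~\ref{lem:Q}. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}

In every call, $|y|\le\bar B$ and $y$ is $2\bar L$-Lipschitz in each of $b$ and $a$. By the proof of Lemma~\ref{lem:closure}, $q$ is jointly concave, it is $\bar L$-Lipschitz in $w$, and $v\in\cV$.

\emph{Step 1: some rule is nearly optimal.}
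Fix $b$ and choose $g\in\cN$ within $\epsilon$ of $v(b,\cdot)$. Let $a_j$ maximize $q(b,w_{g,j},\cdot)$. Put $\alpha(w)=\sum_j\lambda_{g,j}(w)a_j$ and $\bar w=\sum_j\lambda_{g,j}(w)w_{g,j}$. Concavity and \eqref{eq:weights} give, for every $w$,
\begin{equation}\label{eq:rule}
\begin{split}
q(b,w,\alpha(w))&\ge q(b,\bar w,\alpha(w))-\bar L\|w-\bar w\|\\
&\ge\sum_j\lambda_{g,j}(w)v(b,w_{g,j})-\bar L\|w-\bar w\|\ \ge\ v(b,w)-(\bar L+2)\epsilon.
\end{split}
\end{equation}

\emph{Step 2: uniform deviations.}
Let $\Delta$ be the supremum of the absolute difference between empirical and population means over the functions
\[
(w,w')\mapsto\mathbf 1_E(w)[y(b,w,\alpha(w),w')-g(w)],\qquad b\in\cB,\ E\in\mathcal E,\ \alpha\in\mathcal R,\ g\in\cN.
\]
These functions are bounded by $2\bar B$. They form at most $2|\cN|^4$ families, each indexed by $(b,a_1,\dots,a_K)\in\cB^{K+1}$. Each parametrization is $4\bar L$-Lipschitz into the supremum norm. By Lemma~\ref{lem:cited}(i), the logarithm of the covering number at radius $u\le2\bar B$ is at most
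\[
\log(2|\cN|^4)+d_b(K+1)\log(1+4\bar L/u)\le C\epsilon^{-d_w/2}\log(C/u).
\]
Since $\epsilon^{-d_w/2}/n=\epsilon^2$, Lemma~\ref{lem:cited}(ii) yields $\|\Delta\|_{L^p}\le C(\epsilon+\sqrt{p/n})$.

\emph{Step 3: the minimum distance argument.}
Put $\eta=\Delta+(\bar L+4)\epsilon$. For $f\in\cV$, approximate $f(b,\cdot)$ by an element of $\cN$, and use \eqref{eq:rule} together with $q\le v$. For all $b$ and $E$ this gives
\[
\bigg|\max_{\alpha\in\mathcal R}\frac1n\sum_i\mathbf 1_E(w_i)[y(b,w_i,\alpha(w_i),w_i')-f(b,w_i)]-\int_E(v-f)(b,\cdot)\dd\nu\bigg|\le\eta.
\]
Hence $\mathcal L(\widehat v)\le\mathcal L(v)\le\eta$, and $|\int_E(v-\widehat v)(b,\cdot)\dd\nu|\le2\eta$ for all $b$ and $E$. Given $b$, choose $g,g'\in\cN$ within $\epsilon$ of $v(b,\cdot)$ and $\widehat v(b,\cdot)$, and let $E=\{g\ge g'\}$. Then
\[
\int|v-\widehat v|(b,\cdot)\dd\nu\le2\epsilon+\int_E(g-g')\dd\nu-\int_{E^c}(g-g')\dd\nu\le4\epsilon+4\eta.
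\]
The right side does not depend on $b$, so Step 2 completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:utility}}\label{app:utility}

Case (a) was shown in the proof of Lemma~\ref{lem:closure}. For the other cases put $n=n_0\ge M/6$. We may assume $p\le n$, since the error is bounded. Define
\[
Y_n=\int(r-\widehat r)\dd\widetilde\mu,\qquad Y_n'=\sup_b\int(V^\star-\bT V^\star)(b,w)\dd w.
\]
Both quantities are nonnegative and cannot increase when records are added. Split the records into $p$ independent blocks of size $\lfloor n/p\rfloor$. Then $Y_n^p$ is at most the product of the corresponding quantities for the blocks, and the same holds for $Y_n'$. Therefore
\begin{equation}\label{eq:blocks}
\|Y_n\|_{L^p}\le\E Y_{\lfloor n/p\rfloor},\qquad\|Y_n'\|_{L^p}\le\E Y'_{\lfloor n/p\rfloor}.
\end{equation}

\emph{The envelope error.}
Apply Lemma~\ref{lem:sparse} to $r$ on $n+1$ independent points from $\widetilde\mu$, and mark one index for each point of $X_0$. If $i$ is unmarked, the envelope built from the other $n$ points is at least $r(x_i)-\Lambda\epsilon$ at $x_i$. By exchangeability,
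\[
\mathbb P\big((r-\widehat r)(x_{n+1})>\Lambda\epsilon\big)\le\frac{(9d/\epsilon)^{d/2}}{n+1}\qquad(0<\epsilon\le1).
\]
Since $r-\widehat r\le2\Lambda$ and $d\ge3$, integrating the tail gives
\begin{equation}\label{eq:Y}
\E Y_n\le C\Big(n^{-2/d}+\frac1n\int_{n^{-2/d}}^1\epsilon^{-d/2}\dd\epsilon+\frac1n\Big)\le Cn^{-2/d}.
\end{equation}

\emph{Case (b).}
We have $Q^\star-\bar Q=(r-\widehat r)+\gamma P(V^\star-\bar V)$ and $(V^\star-\bar V)(s)\le(Q^\star-\bar Q)(s,a^\star(s))$. Iterating these relations gives
\[
\|Q^\star-\bar Q\|_{1,\bar\mu}\le\sum_{j\ge0}\gamma^j\int(r-\widehat r)\dd\mu_j\le BDY_n.
\]
Now apply \eqref{eq:blocks} and \eqref{eq:Y}.

\emph{Case (c).}
Apply $P$ to the inequality $0\le V^\star-\bar V\le(V^\star-\bT V^\star)+\gamma\|P(V^\star-\bar V)\|_\infty$. This gives $\|P(V^\star-\bar V)\|_\infty\le BDY_n'$, and hence $\|Q^\star-\bar Q\|_{1,\bar\mu}\le DY_n+BDY_n'$. Put $k=4d_b+d_w\ge d$. By \eqref{eq:blocks} and \eqref{eq:Y}, it suffices to show that $\E Y_n'\le C(\log n/n)^{2/k}$ for large $n$.

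Divide $\cW$ into cells of side $h\le1/4$, where $1/h$ is an integer. Take an $h^2$-net of $\cB$ with at most $h^{-2d_b}$ points. The convex set $\cG$ has positive volume, so it contains a cube $x_0+[-\varrho,\varrho]^d$. Write $x_b(w)=(b,w,a^\star(b,w))$. For a net point $b$ and a cell $I$, consider
\[
\big\{(1-h^2)x_b(w)+h^2(x_0+(\xi,0,\xi')):\ w\in I,\ \|\xi\|,\|\xi'\|\le\varrho\big\}\subseteq\cG.
\]
By Fubini's theorem, this set has volume $((1-h^2)h)^{d_w}(2\varrho h^2)^{2d_b}\ge ch^k$. All these sets contain a sample point, except with probability $h^{-d}\exp(-cnh^k/D)$. We can choose $h$ of order $(\log n/n)^{1/k}$ so that this probability is at most $1/n$.

Work on the good event. Fix a net point $b$, and put $v=V^\star(b,\cdot)$ and $f=\bT V^\star(b,\cdot)$. Each cell contains a point $w$ for which $x_b(w)$ is within $h^2$ of a sample. At such a point $(r-\widehat r)(x_b(w))\le2\Lambda h^2$, and so $(v-f)(w)\le2\Lambda h^2$. Call these points good. Lipschitz continuity now gives $v-f\le Ch$ everywhere. The complement of $\Omega=[2h,1-2h]^{d_w}$ therefore contributes at most $Ch^2$ to $\int(v-f)$.

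Let $w\in\Omega$. For each $\sigma\in\{\pm1\}^{d_w}$, the box with opposite corners $w$ and $w+2h\sigma$ contains a cell, and hence a good point. There is one such point in each closed orthant at $w$, so $w$ lies in their convex hull. Let $l\ge v$ be affine with $l(w)=v(w)$. Since $f$ is concave and $l-v$ is convex and nonnegative,
\[
(v-f)(w)-2\Lambda h^2\le\max_{w+[-2h,2h]^{d_w}}(l-v)\le\sum_\sigma(l-v)(w+2h\sigma)
=\frac12\sum_\sigma[\phi_\sigma(w)-\phi_\sigma(w+2h\sigma)],
\]
where $\phi_\sigma(w)=v(w)-v(w-2h\sigma)$. We have $|\phi_\sigma|\le2\bar Lh$, and the symmetric difference of $\Omega$ and $\Omega+2h\sigma$ has volume at most $4d_wh$. The integral of the right side over $\Omega$ is thus at most $Ch^2$. Passing from the net to all $b$ costs $2\bar Lh^2$. Hence $\E Y_n'\le Ch^2+2\bar B/n$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: the economies.}
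Neither the utility nor the kernel will depend on $z$, so adaptive choices of $z$ give no extra information. Put $\beta=1/(36d)$ and $\sigma(u)=6u^2-6u+1$. On $[0,1]$ we have $|\sigma|\le1$, $\int\sigma=0$ and $\int u^2\sigma(u)\dd u=1/30$. For $x=(b,w,a)$, define
\[
r_0(x)=\frac12-\beta\Big(\sum_{i=1}^d(x_i+2x_i^2)+b_1w_1^2\Big),\qquad g_0(w)=\beta|w|^2,
\]
and let $P_g(\mathrm dw'\mid w)=(1+g(w)\sigma(w_1'))\dd w'$. Here subscripts on vectors denote coordinates.

Let $k=d_w$ for the income family and $k=d$ for the utility family. Let $A$ be a large multiple of $10$, fixed in Step 4. At level $\ell\ge1$, divide $[0,1]^k$ into $K=h^{-k}$ cells of side $h=A^{-\ell}$. Fix a smooth nonzero $\psi_0$ with compact support in $(0,1)$, $|\psi_0|\le1$ and $\int\psi_0=0$. Let $\psi_j$ be $\psi_0^{\otimes k}$ with its argument rescaled to cell $j$. For $\theta\in\{\pm1\}^K$, set
\[
u_\theta=c_0h^2\sum_{j=1}^K\theta_j\psi_j.
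\]
Choose $c_0\le1/2$, independently of $\ell$, so that $|u_\theta|$, $|\nabla u_\theta|$ and $\|\nabla^2u_\theta\|_{\mathrm{op}}$ are at most $\beta$. The income family consists of the pairs $(r_0,P_{g_0+u_\theta})$ over all $\ell$ and $\theta$. The utility family consists of the pairs $(r_0+u_\theta,P_{g_0})$.

\emph{Step 2: the assumptions.}
We have $\nabla^2r_0\preceq-2\beta I$ and $\partial_ir_0\le-\beta$. All utilities are therefore concave and nonincreasing in each coordinate. They take values in $[0,1]$ and are uniformly Lipschitz. The kernels are uniformly Lipschitz, with densities in $[1/2,3/2]$. Since $\Gamma$ is constant, $V^\star$ is $(L_r+BL_P)$-Lipschitz.

For stochastic concavity it suffices to consider smooth concave $V$. Indeed, shrinking the cube and mollifying approximates any continuous concave function uniformly by smooth concave ones. Let $\omega(u)=u^2(1-u)^2/2$. Then $\omega''=\sigma$ and $(\omega')^2\le2\omega$, and both $\omega$ and $\omega'$ vanish at $0$ and $1$. After integration by parts in $w_1'$, the second derivative of $P_gV(a,w)$ in the direction $(\xi,\eta)$ equals
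\[
\int\operatorname{tr}\left[
\begin{pmatrix}V_{\xi\xi}&V_{\xi1}\\V_{\xi1}&V_{11}\end{pmatrix}
\begin{pmatrix}1+g\sigma&-g_\eta\omega'\\-g_\eta\omega'&g_{\eta\eta}\omega\end{pmatrix}\right]\mathrm dw'.
\]
Here subscripts denote derivatives, with $1$ standing for $w_1'$. The first matrix is negative semidefinite. Every $g$ in use satisfies $\nabla^2g\succeq\beta I$ and $|\nabla g|\le3\beta\sqrt{d_w}$, so
\[
g_\eta^2(\omega')^2\le18d_w\beta^2|\eta|^2\omega\le\tfrac12\beta|\eta|^2\omega\le(1+g\sigma)g_{\eta\eta}\omega.
\]
The second matrix is thus positive semidefinite, and $P_gV$ is concave.

Utility is nonincreasing in $b$ and $a$, and income is exogenous, so $a^\star\equiv0$ is optimal. Take the equal mixture of the uniform laws on $\cG$, on $\{a=0\}$ and on $\{b=a=0\}$. Its income marginal is uniform. Up to the factor $3/2$, its three components dominate $\mu_0$, $\mu_1$ and all $\mu_j$ with $j\ge2$, respectively. This proves property 2.

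\emph{Step 3: separation of policies.}
Since $a^\star\equiv0$, up to an additive function of $w$ we have
\[
Q^\star(b,w,a)=r(b,w,a)+\gamma\int r(a,w',0)P(\mathrm dw'\mid w).
\]
Let $\pi_\theta$ be the regularized policy of member $\theta$, and let $\pi_0$ be that of $(r_0,P_{g_0})$. In the utility family, $u_\theta$ vanishes on $\{a=0\}$. Hence, up to an additive function of $s$,
\begin{equation}\label{eq:logit}
\zeta\log\frac{\pi_\theta(a\mid s)}{\pi_0(a\mid s)}=
\begin{cases}
-\gamma\beta a_1u_\theta(w)/30&\text{in the income family},\\
u_\theta(s,a)&\text{in the utility family}.
\end{cases}
\end{equation}
Let $\mathsf d$ be the $L^1([0,1]^d)$ distance between policies, and let $\mathrm{Ham}$ be Hamming distance. We claim that, with $c_1,c_2>0$ independent of the level,
\begin{equation}\label{eq:sep}
\mathsf d(\pi_\theta,\pi_{\theta'})\ge c_1h^2\,\mathrm{Ham}(\theta,\theta')/K,\qquad\mathsf d(\pi_\theta,\pi_0)\le c_2h^2.
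\end{equation}
All these densities lie in $[e^{-B/\zeta},e^{B/\zeta}]$, so $|\pi-\pi'|$ and $|\log\pi-\log\pi'|$ are comparable. The right side of \eqref{eq:logit} is at most $h^2$ in absolute value, and by normalization so is the omitted function of $s$. This gives the second bound.

For the first bound, put $\chi=\frac12\sum_j(\theta_j-\theta_j')\psi_j$. Integrate $\log\pi_\theta-\log\pi_{\theta'}$ against $(1-2a_1)\chi(w)$ in the income family, and against $\chi(s,a)$ in the utility family. Both test functions are bounded by one and have zero integral in $a$, so functions of $s$ drop out. By \eqref{eq:logit}, the result is a fixed positive multiple of $h^{2+k}\mathrm{Ham}(\theta,\theta')$. This proves \eqref{eq:sep}.

\emph{Step 4: the market map.}
The binary entropy bound gives $\sum_{i\le K/10}\binom Ki\le2^{0.47K}$. As in the Gilbert--Varshamov construction, choose $v_1,\dots,v_K\in\mathbb F_2^{K/2}$ one at a time, avoiding all sums of fewer than $K/10$ earlier vectors. Any $K/10$ of them are then linearly independent. For uniform $\xi\in\mathbb F_2^{K/2}$, any $K/10$ of the signs $\theta_j=(-1)^{\langle\xi,v_j\rangle}$ are independent and uniform. Call this law of $\theta$ the \emph{code prior}. Its support $\mathcal C_\ell$ has at most $2^{K/2}$ elements. Define
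\[
\mathcal P=\bigcup_{\ell\ge1}\{\pi_\theta:\theta\in\mathcal C_\ell\},\qquad F(z,\pi)=L_F\,\mathsf d(\pi,\mathcal P)\in[0,1].
\]
Lemma~\ref{lem:entropy} gives Assumption~\ref{as:F}. The exact update is constant in $z$, so $\kappa=0$ and $z^\star=L_F\mathsf d(\pi_\theta,\mathcal P)$. This completes property 1.

Choose $A$ with $A^2\ge40c_2/c_1$. Fix a level $\ell$ and put $\varrho=c_1h^2/40$. By \eqref{eq:sep}, all policies of finer levels lie within $\varrho$ of $\pi_0$. Thus $\mathcal P$ is covered by at most $(\ell+1)2^{K/2}$ balls of radius $\varrho$. If $\mathsf d(\pi_\theta,\mathcal P)<\varrho$, then $\pi_\theta$ is within $2\varrho$ of one of the centers. By \eqref{eq:sep}, two sign vectors with the same center differ in at most $K/10$ places. The fraction of such $\theta$ is therefore at most $(\ell+1)2^{-0.03K}$, which is at most $1/4$ for all $\ell\ge\ell_0$, with $\ell_0$ a constant.

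We conclude that $z^\star=0$ under the code prior, whereas $z^\star\ge L_F\varrho$ with probability at least $3/4$ under the uniform prior on $\{\pm1\}^K$.

\emph{Step 5: the priors are hard to distinguish.}
Take the smallest $\ell\ge\ell_0$ with $h^{-d_*}\ge1600N$. Then $\varrho\ge cN^{-2/d_*}$. Condition on the $N$ sampled state-action pairs, whose law does not depend on $\theta$. Let $N_j$ be the number of records in cell $j$. The responses in different cells are independent given $\theta$, and those in cell $j$ have a law $\mathsf P_{j,\theta_j}$ that depends only on $\theta_j$. Let $\eta_j$ be the total variation distance between $\mathsf P_{j,+}$ and $\mathsf P_{j,-}$.

In the utility family, $\eta_j\le N_j$, so $\sum_j\eta_j\le N\le K/40$. In the income family, the $\chi^2$-divergence for one record is at most $8c_0^2h^4$. Pinsker's inequality gives $\eta_j\le h^2\sqrt{N_j}$, and again $\sum_j\eta_j\le h^2\sqrt{KN}\le K/40$.

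Write $\mathsf P_{j,\pm}=(1-\eta_j)\mathsf R_j+\eta_j\mathsf R_{j,\pm}$ with probability measures $\mathsf R_j$ and $\mathsf R_{j,\pm}$. The responses can then be generated in two stages. First draw a set $S$ that contains each $j$ independently with probability $\eta_j$, independently of $\theta$. Then sample from $\mathsf R_{j,\theta_j}$ for $j\in S$, and from $\mathsf R_j$ otherwise. Given any $S$ with $|S|\le K/10$, the two priors produce the same law of responses. By Markov's inequality, the two laws of the data are within total variation distance $\mathbb P(|S|>K/10)\le1/4$.

It follows that
\[
\mathbb P_{\mathrm{code}}(\widehat z\ge L_F\varrho/2)+\mathbb P_{\mathrm{uniform}}(\widehat z<L_F\varrho/2)\ge3/4.
\]
By Step 4, the probabilities of $|\widehat z-z^\star|\ge L_F\varrho/2$ under the two priors sum to at least $1/2$. This event therefore has probability at least $1/4$ for some member, which proves property 3. \qed

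\section{Supporting Lemmata}\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
By scaling $g$, assume $\Lambda=1$. For each $\xi$ with $\|\xi\|_1\le1$, let $x_\xi$ maximize $g(x)+\langle\xi,x\rangle$ over $X$. Define $G(\xi,\xi')=g(x_\xi)-g(x_{\xi'})+\langle\xi,x_\xi-x_{\xi'}\rangle\ge0$. Then
\[
G(\xi,\xi')+G(\xi',\xi)=\langle\xi-\xi',x_\xi-x_{\xi'}\rangle\le\tfrac14\big|(\xi+x_\xi)-(\xi'+x_{\xi'})\big|^2.
\]
The points $\xi+x_\xi$ lie in $[-1,2]^k$. Cover this cube by $\lceil\frac32\sqrt{k/\epsilon}\,\rceil^k\le(9k/\epsilon)^{k/2}$ cubes of Euclidean diameter $2\sqrt\epsilon$. For each occupied cube choose one $\xi'$, and put $x_{\xi'}$ in $X_0$. Every $\xi$ then has a representative with $G(\xi,\xi')\le\epsilon$. Hence, for every $x\in X$,
\[
\min_{\|\xi\|_1\le1}\ \max_\lambda\sum_{y\in X_0}\lambda_y\big(g(y)+\langle\xi,y-x\rangle\big)\ge g(x)-\epsilon,
\]
where $\lambda$ ranges over probability vectors. By the minimax theorem, the left side equals $\env^1_{X_0}g(x)$.
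\end{proof}

\begin{lemma}\label{lem:entropy}
Suppose that $\pi_Q\propto e^{Q/\zeta}$, that every $\Gamma(s)$ has volume at least $v_0>0$, and that
\[
\|F(z,\pi)-F(z',\pi')\|_1\le L_F(\|z-z'\|_1+\|\pi-\pi'\|_{1,\bar\mu}).
\]
Then Assumption~\ref{as:F} holds with $L_Q=2L_Fe^{B/\zeta}/(\zeta v_0)$.
\end{lemma}

\begin{proof}
At a fixed state, write $\pi=e^{(Q-m)/\zeta}$ and $\pi'=e^{(Q'-m')/\zeta}$ with constants $m,m'$. By symmetry, assume $m\ge m'$. Then $\pi-\pi'\le\pi\log(\pi/\pi')\le\pi|Q-Q'|/\zeta$. Now use $\pi\le e^{B/\zeta}/v_0$ and $\int|\pi-\pi'|\dd a=2\int(\pi-\pi')_+\dd a$, and integrate over the state.
\end{proof}

\begin{lemma}\label{lem:cited}
(i) For $\epsilon\in(0,1]$, the net $\cN$ of Section~\ref{sec:fit} satisfies $\log|\cN|\le C\epsilon^{-d_w/2}$, where $C$ depends only on $d_w$, $\bar B$ and $\bar L$.

(ii) Let $\mathcal F$ be a class of measurable functions bounded by $H$, with finite supremum-norm covering numbers $N(u)$. For i.i.d.\ observations $X_i$ and $p\ge1$, with a universal constant $C$,
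\[
\bigg\|\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^nf(X_i)-\E f(X_1)\Big|\bigg\|_{L^p}\le\frac C{\sqrt n}\bigg(\int_0^H\sqrt{\log N(u)}\dd u+H\sqrt p\bigg).
\]
\end{lemma}

\begin{proof}
On a cube, (i) is the theorem of \citet{bronshtein}; see also \citet[Theorem~3.2]{gs}. For general $\cW$, first extend each function $g$ to the cube by $\env^{\bar L}_\cW g$, which is bounded there by $\bar B+\bar L$. Part (ii) is Dudley's entropy bound for the expectation \citep[Section~2.14]{vw}, combined with McDiarmid's bounded differences inequality.
\end{proof}

\end{document}
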